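# Synchronous Dining Philosophers without Messages: A Degree Trichotomy for Failure Locality and Waiting Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the feedback-control solution of the Generalised Dining Philosophers problem by Choppella, Viswanath and Sanjeev, controllers exchange no messages. They share a clock, and each sees only whether its philosopher and the neighbours are thinking, hungry or eating. We ask how well any controller wired in this way can perform, given unbounded memory and full knowledge of the conflict graph. We measure *failure locality*, the distance over which an endless meal can cause starvation, and *stretch*, the worst-case wait in units of the longest meal as meals grow long.

Over graphs with $N$ vertices and fixed maximum degree $\Delta$, the worst-case optimum of both measures is $\Theta(1)$ for $\Delta=2$, $\Theta(\log N)$ for $\Delta=3$, and $\Theta(N)$ for $\Delta\ge4$. The upper bounds are deterministic, and the lower bounds hold even with private coins. With messages, failure locality two is known to be achievable on every graph. We achieve it without messages on every claw-free graph. We also determine the optimal failure locality, up to a constant factor, of each chordal graph and each graph of maximum degree three.

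## 1 Introduction: Dining without messages

Processes that share resources have to take turns, and a process that is slow to finish its turn holds up others. A good protocol keeps this disturbance near its source. The standard setting for the question is the Dining Philosophers problem [9] on a *conflict graph*. Each vertex is a philosopher who cycles through thinking, being hungry and eating. Neighbours must never eat together. If all meals are finite, every hungry philosopher must eventually eat.

Choppella, Viswanath and Sanjeev [6] treat this as a problem of feedback control. Each philosopher is a plant with a local controller, which reads the activities of the philosopher and its neighbours and decides when hunger turns into eating. No controller can read the state of another. It is enough, they show, to serve neighbours in order of arrival.

That control law does not contain disturbances. Let one philosopher eat for ever, and let the others become hungry one at a time in breadth-first order. Each waits for its predecessor, so all of them starve. Message-passing protocols do far better: they confine starvation to distance two from a failure, on every graph [8, 16].

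Is the fault in the control law or in the architecture? A controller could count steps, toss coins, or encode information in the timing of meals. What it cannot do is send any signal while its philosopher remains hungry. We determine how much this restriction costs.

Write $\mathrm{loc}(G)$ and $\mathrm{str}(G)$ for the best failure locality and the best stretch that such controllers achieve on $G$. Section 2 gives the definitions. Throughout, controllers share a global clock, know $G$, and may use unbounded memory.

**Theorem 1.1 (Trichotomy).** Fix $\Delta\ge2$. Over connected graphs with $N$ vertices and maximum degree at most $\Delta$, the largest values of $\mathrm{loc}(G)$ and of $\mathrm{str}(G)$ are both

$$\Theta(1)\ \text{ if }\Delta=2,\qquad \Theta(\log N)\ \text{ if }\Delta=3,\qquad \Theta(N)\ \text{ if }\Delta\ge4 .$$

The upper bounds are attained by deterministic controllers. The lower bounds hold for controllers with private coins.

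So the answer depends on the graph. On Dijkstra's ring, failure locality can be reduced from $\lfloor N/2\rfloor$ to $2$ without adding a wire. On some bipartite graphs of degree four, no control law avoids linear failure locality.

The proof rests on two graph parameters, $\mathrm{depth}(G)$ and $\mathrm{reach}(G)$, which measure how long an induced path can keep branching and how far it can travel. They also give results for individual graphs. Here $\chi$ is the chromatic number. A graph is *claw-free* if it has no induced $K_{1,3}$, and *chordal* if it has no induced cycle of length at least four.

**Theorem 1.2 (Individual graphs).** Let $G$ be connected, with $N\ge2$ vertices.

1. If $G$ is claw-free and not complete, then $\mathrm{loc}(G)=2$ and $\mathrm{str}(G)=\Theta(\chi)$. Even a central controller has stretch at least $\chi-1$.
2. If $G$ has maximum degree at most three, then $\mathrm{loc}(G)$ and $\mathrm{str}(G)$ are both $\Theta(\mathrm{depth}(G))$.
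3. If $G$ is chordal, then $\mathrm{loc}(G)=\Theta(\mathrm{reach}(G))=O(\log N)$.
4. If every subgraph of $G$ has average degree at most $4-\varepsilon$, where $\varepsilon>0$, then $\mathrm{loc}(G)\le4+(12/\varepsilon)\ln N$.

Part 1 covers every system in which each philosopher needs two forks, however many philosophers share a fork. For arbitrary graphs we prove upper and lower bounds that need not match.

**Paper roadmap.** Section 2 describes the systems and the two measures. Section 3 introduces the graph parameters. Section 4 builds a controller for every graph, and Section 5 proves a lower bound for every controller. Section 6 combines them, moving from rings to graphs of degree four. Section 7 discusses related work, and Section 8 lists what remains open.

## 2 Systems and measures

### 2.1 Philosophers and controllers

The conflict graph $G=\langle V,E\rangle$ is connected and has $N\ge2$ vertices. We write $E(v)$ for the set of neighbours of $v$, and $E[v]=E(v)\cup\{v\}$.

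Time advances in steps $t=0,1,2,\dots$, and initially everyone is thinking. A thinking or eating philosopher follows a binary *choice input*. On $1$ it moves to the next activity. On $0$, the *idle* input, it stays as it is. A hungry philosopher follows its controller. On the command *go* it is eating at the next step, and otherwise it stays hungry. This is the polled dynamics of [6].

A *history* lists the activities of all philosophers up to some step. The *view* of $v$ is the restriction of the history to $E[v]$. An *environment* is a function from histories to choice inputs.

**Definition 2.1 (Controller).** A controller for $G$ gives each vertex $v$ a function $p_v$ from views to $[0,1]$. At step $t$, a hungry $v$ receives *go* exactly when $U_{v,t}<p_v(\text{view})$. The *coins* $U_{v,t}$ are independent and uniform in $[0,1)$. The controller is *deterministic* if each $p_v$ takes only the values $0$ and $1$.

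The functions $p_v$ may depend on $G$ in any way. Local systems with hidden state and independent private coins reduce to this form by conditioning on the view, as for behaviour strategies in games [11]. We consider only histories that have positive probability under some environment.

### 2.2 Correctness, failure locality and stretch

A philosopher *starves* if it is hungry from some step onwards. The length of a meal is the number of steps spent eating.

**Definition 2.2.** A controller is *correct* if the following hold almost surely under every environment.

1. **Safety:** neighbours never eat at the same step.
2. **Starvation freedom:** if all meals are finite, nobody starves.

Its *failure locality* is the least $r$ such that, almost surely under every environment, each starving philosopher is within distance $r$ of one that eats for ever.

Its *waiting time* $W(\tau)$ is the least almost sure bound on the number of consecutive hungry steps, over environments that keep all meals to length at most $\tau$. Its *stretch* is $\limsup_{\tau\to\infty}W(\tau)/\tau$.

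The quantities $\mathrm{loc}(G)$ and $\mathrm{str}(G)$ are the infima of failure locality and stretch over correct controllers. A controller is not told $\tau$.

**Lemma 2.3 (A lone philosopher eats).** Under a correct controller, a hungry vertex whose neighbours are all kept thinking almost surely eats, whatever happens elsewhere.

*Proof.* Until it eats, the vertex has the same view as under the environment that ends every meal at once and makes nobody else hungry. Under that environment it does not starve. ∎

**Lemma 2.4 (Baseline bounds).** We have $\mathrm{loc}(G)\ge1$, and $\mathrm{loc}(G)\ge2$ if $G$ is not complete. Every safe controller, even a central one, has $W(\tau)\ge(\chi-1)\tau$.

*Proof.* A hungry neighbour of an endless eater starves, so $\mathrm{loc}(G)\ge1$.

If $G$ is not complete, it has an induced path $x,v,y$. Suppose the failure locality is $1$. Let $y$ eat and make $v$ hungry. Then make $x$ hungry, and prolong the meal of $y$ until $x$ eats. This happens almost surely, since $x$ is at distance two from $y$. End the meal of $y$ and repeat with $x$ and $y$ exchanged. All meals are finite and $v$ starves, a contradiction.

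Finally, make everyone hungry at step $1$ and give each a single meal of length $\tau$. Suppose nobody starves, and let the meal of $v$ begin at step $s_v$. Then $\lfloor(s_v-2)/\tau\rfloor$ is a proper colouring, so it is at least $\chi-1$ for some $v$. ∎

## 3 Claw trees and guides

Paths are written as sequences of vertices, and $Px$ is the path $P$ followed by $x$. The *length* of a path is its number of edges. Its *span* is the distance in $G$ between its ends.

**Definition 3.1 (Claw tree).** A *claw tree* is a rooted tree whose nodes are induced paths of $G$. The root has length one. Each node $P$ is either a leaf or has two children $Px$ and $Py$, where $x$ and $y$ are distinct and non-adjacent.

The *depth* of the tree is the least length of a leaf, and its *reach* is the least span of a leaf. The maxima over all claw trees of $G$ are $\mathrm{depth}(G)$ and $\mathrm{reach}(G)$.

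Different nodes may end in the same vertex. Every branching exhibits an induced claw, and $G$ is claw-free exactly when $\mathrm{depth}(G)=1$.

A controller needs the dual object.

**Definition 3.2 (Guide).** A *guide* is a set $\Gamma$ of induced paths that contains all paths of length at most one and is closed under non-empty prefixes. In addition, for every $P\in\Gamma$, the set

$$K(P)=\{x: Px\text{ is an induced path and }Px\notin\Gamma\}$$

must be a clique, possibly empty. The *length* of $\Gamma$ is the largest length of a member. Its *radius* is the largest span of a member.

**Lemma 3.3 (Guides exist).** $G$ has a guide of length at most $\mathrm{depth}(G)$, and a guide of radius at most $\mathrm{reach}(G)$.

*Proof.* Let $\mu$ denote length or span, and let $m$ be $\mathrm{depth}(G)$ or $\mathrm{reach}(G)$ accordingly. We define *bad* induced paths of positive length by downward induction on length. The path $P$ is bad if $\mu(P)>m$, or if it has two bad extensions $Px,Py$ with $x,y$ distinct and non-adjacent.

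A bad path of length one would be the root of a claw tree whose leaves all have $\mu>m$. So there is no such path. Let $\Gamma$ consist of the induced paths with no bad prefix, counting a path as its own prefix. Every member has $\mu\le m$. Since $P\in\Gamma$ is not bad, $K(P)$ is a clique. ∎

## 4 A controller for every graph

### 4.1 Informal introduction to the control algorithm

The argument of Lemma 2.4 shows how a vertex $v$ can be starved: two non-adjacent neighbours take overlapping meals. To prevent this, neighbours must eventually stop and wait for $v$. Such waiting creates chains.

One clique of neighbours can be excused. Its members see each other, so they can leave a gap between meals. The guide says which clique to excuse, given the chain in front of $v$, and this keeps chains short.

A hungry vertex cannot tell its neighbours about its chain. It therefore announces the chain one meal in advance. Its count of meals selects a candidate announcement, and the parity of the step at which it starts eating says whether the candidate is adopted.

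**Theorem 4.1 (Upper bound).** Let $\Gamma$ be a guide of length $\ell$ and radius $r$. There is a correct deterministic controller with failure locality at most $\min\{2\ell,3r+1\}$ and with

$$W(\tau)\le36\,\ell\chi\,(\tau+2\chi)\qquad\text{for all }\tau\ge1 .$$

Consequently, by Lemma 3.3,

$$\mathrm{loc}(G)\le\min\{2\,\mathrm{depth}(G),\ 3\,\mathrm{reach}(G)+1\},\qquad \mathrm{str}(G)\le36\,\chi\,\mathrm{depth}(G).$$

### 4.2 Formal structure of the controller

The *session* $(v,n)$ is the $n$th period of hunger of $v$. It *starts* at its first hungry step and is *pending* while $v$ stays hungry. It is *served* once its meal has begun. Its *age* is the time elapsed since it started.

**Labels.** Each session $\sigma$ has a *label* $\lambda(\sigma)$, a sequence of sessions ending in $\sigma$. The owners of the entries, in order, form the *path* of the label. The entry just before $\sigma$, if there is one, is the *leader* of $\sigma$. A session is *free* if it has no leader or its leader has been served. The first session of each vertex has a label with one entry.

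Fix a list $\xi_1,\xi_2,\dots$ in which every non-empty finite sequence of session names occurs infinitely often. When $(x,n)$ starts, $x$ tests $\xi_n$. Let $\pi$ be the last entry of $\xi_n$. The test succeeds if $\pi$ is a session of a neighbour of $x$, has already started, and satisfies one of these conditions.

- **Extend:** $\xi_n=\lambda(\pi)$, and its path followed by $x$ belongs to $\Gamma$.
- **Restart:** $\xi_n=(\pi)$, and some entry of $\lambda(\pi)$ other than $\pi$ belongs to a vertex of $E[x]$ and has been served.

On success, set $\mathrm{sig}(x,n)=1$ and give the *next* session $(x,n+1)$ the label $\xi_n$ followed by $(x,n+1)$. On failure, set $\mathrm{sig}(x,n)=0$ and give $(x,n+1)$ a label with one entry.

**Levels.** Fix a proper colouring $\kappa:V\to\{0,\dots,\chi-1\}$, and put

$$B=12\ell\chi,\qquad L_j=2^{j+1}\chi+2\quad(j\ge0),\qquad L_{-1}=0 .$$

Since $\chi\ge2$, we have $L_j-L_{j-1}\ge L_j/3$.

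The *level* of a pending session is the least $j\ge0$ such that its age is less than $BL_j$. For a hungry $v$, let $j_v[t]$ be the highest level of a pending session in $E[v]$ at step $t$. If a session $\sigma$ of $v$ starts at step $s$, its *quiet period* is $q(\sigma)=j_v[s]$.

Step $t$ is a *tick* of $\sigma$ if $\sigma$ is pending and free at $t$, and

$$t\equiv\kappa(v)L_j\pmod{\chi L_j},\qquad\text{where }j=j_v[t].$$

Since $L_j\equiv2\pmod{2\chi}$, every tick satisfies $t\equiv2\kappa(v)\pmod{2\chi}$.

**Control law.** A pending session $\sigma$ of $v$ receives *go* at step $t$ exactly when all of the following hold.

- **(C1)** It has had a tick $t_0\le t$ such that no neighbour of $v$ received *go* in $[t_0,t-1]$.
- **(C2)** No vertex of $E[v]$ eats at any step of $[t-q(\sigma),t]$.
- **(C3)** $t\equiv2\kappa(v)+\mathrm{sig}(\sigma)\pmod{2\chi}$.

By (C3), the neighbours of $x$ read $\mathrm{sig}(x,n)$ from the step at which the meal begins. They can count the sessions of $x$, so they know the label of $(x,n+1)$ before it starts. Hence all the tests above depend only on the view, and this is a controller in the sense of Definition 2.1.

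### 4.3 Safety and other invariants

**Lemma 4.2 (Safety).** Neighbours never eat at the same step.

*Proof.* By (C2), no vertex receives *go* while a neighbour eats. By (C3), neighbours never receive *go* at the same step. ∎

**Lemma 4.3 (Labels).** Let $(\sigma_0,\dots,\sigma_k)$ be the label of a session that has started.

1. Its path belongs to $\Gamma$.
2. For $i\ge1$, the session $\sigma_{i-1}$ is the leader of $\sigma_i$ and started before it.
3. If an entry has been served, so have all earlier entries.
4. Either $\sigma_0$ has no leader, or the first entry of $\lambda(\sigma_0)$ has been served.

*Proof.* We use induction on the starting step. Parts 1 and 2 hold for a label with one entry and are preserved by Extend. They hold after Restart because $\Gamma$ contains every path of length one. Part 3 follows from part 2, since (C1) allows only free sessions to be served.

Part 4 is clear for a label with one entry and is preserved by Extend. After Restart we have $\sigma_0=\pi$, and some entry of $\lambda(\pi)$ has been served. By part 3, so has its first entry. ∎

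The *queue* of a pending session consists of that session, its leader, the leader of the leader, and so on, for as long as these are pending. The last member is the *front*. It is pending and free.

**Lemma 4.4 (Queues are short).** A queue has at most $2\ell$ members. The owners of its first and last members are within distance $3r$.

*Proof.* Two vertices on a path in $\Gamma$ are within distance $2r$, since each is within $r$ of the first vertex. Let the session have label $(\sigma_0,\dots,\sigma_k)$, so that $k\le\ell$. If the queue ends inside this label, both claims follow.

Otherwise it continues into $\lambda(\sigma_0)=(\pi_0,\dots,\pi_m)$, where $\pi_m=\sigma_0$ and $m\le\ell$. By Lemma 4.3, $\pi_0$ has been served. So the queue has at most $(k+1)+(m-1)\le2\ell$ members, and the distance is at most $r+2r$. ∎

### 4.4 Starvation freedom and failure locality

**Lemma 4.5 (Only a clique keeps eating).** Suppose a session $\pi$ of $v$ is pending for ever and eventually free. Then the neighbours of $v$ that have infinitely many meals form a clique.

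*Proof.* Let $P$ be the path of $\lambda(\pi)$. All entries of $\lambda(\pi)$ before $\pi$ are eventually served. Let $x\in E(v)$ have infinitely many meals, and suppose that $x\notin K(P)$.

If $Px\in\Gamma$, then $\lambda(\pi)$ satisfies Extend for $x$. Otherwise $Px$ is not an induced path, so $x$ equals or is adjacent to a vertex of $P$ other than $v$. In that case $(\pi)$ eventually satisfies Restart for $x$.

Since $x$ tests every sequence infinitely often, one of its sessions gets $\pi$ as leader. That session is never served, a contradiction. So all such $x$ lie in the clique $K(P)$. ∎

**Lemma 4.6 (A free session is served).** If a session $\pi$ of $v$ is pending for ever and eventually free, then a neighbour of $v$ eats for ever.

*Proof.* Suppose not, and let $K$ be the clique of Lemma 4.5. The vertices of $E[v]\setminus K$ eventually stop eating. The level of $\pi$ tends to infinity, and hence so do the quiet periods of successive sessions in $K$. For $x\in K$, condition (C2) covers all of $K$. Therefore, for all large $t$:

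> (∗) If a neighbour of $v$ receives *go* at step $t$, then nobody in $E[v]$ eats during $[t-q(\pi)-2\chi,\ t]$.

Eventually $j_v[t]$ is the level of one fixed session that is pending for ever. That session spends at least $BL_j/3\ge\chi L_j$ steps at level $j$. So $\pi$ has arbitrarily late ticks. Take a tick $t_0$ after which (∗) applies.

If no neighbour receives *go* from $t_0$ onwards, the meals in progress end and $\pi$ receives *go*, a contradiction.

Otherwise let $t_1\ge t_0$ be the first step at which a neighbour receives *go*. Since $t_0\equiv2\kappa(v)\pmod{2\chi}$, condition (C3) gives $t_1\ge t_0+2$. Let $t\le t_1$ be the last step satisfying (C3) for $\pi$. Then $t\ge t_0$ and $t>t_1-2\chi$. At step $t$, condition (C1) holds by the choice of $t_1$, and (C2) holds by (∗). Again $\pi$ receives *go*, a contradiction. ∎

Now suppose a session starves. Its queue can only shrink, so the queue is eventually constant. Its front is then pending for ever and free. By Lemma 4.6, the owner of the front is adjacent to an endless eater.

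By Lemma 4.4, this eater is within distance $\min\{2\ell,3r+1\}$ of the starving philosopher. In particular, nobody starves when all meals are finite.

### 4.5 Waiting time

Suppose all meals have length at most $\tau$. Let $J\ge0$ be least such that $L_J\ge\tau+J+2\chi$, and put $L=L_J$. Then

$$L\le3(\tau+2\chi).$$

This is clear if $J=0$. Otherwise $J-1\le L_{J-1}/4$, so minimality gives $L_{J-1}<\frac43(\tau+2\chi)$, and $L\le2L_{J-1}$.

We show that no pending session reaches age $BL$, which completes the proof of Theorem 4.1. Suppose that $\sigma$ is the first to do so, at step $t^*$. Before $t^*$, all levels and all quiet periods are at most $J$.

**Claim 1.** If a session of $v$ has a tick $t_0<t^*$, then $v$ or one of its neighbours receives *go* in $[t_0,t_0+L-1]$.

Suppose no neighbour does. Then no neighbour eats in $[t_0+\tau,t_0+L-1]$. One of the $2\chi$ steps beginning with $t_0+\tau+J$ satisfies (C3). It also satisfies (C1) and (C2), which proves the claim.

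It follows that whenever (C1) is used at a step $t<t^*$, the tick involved lies in $[t-L+1,t]$.

**Claim 2.** Let a session $\pi$ of $v$ be pending at level $J$ throughout $[t_0-L,t_0]$, where $t_0$ is a tick of $\pi$ and $t_0+L\le t^*$. Then $\pi$ receives *go* in $[t_0,t_0+L-1]$.

If it does not, then by Claim 1 some neighbour $x$ receives *go* in this interval. It uses a tick $t'$ with $|t'-t_0|<L$. At step $t'$ the session $\pi$ is pending at level $J$, so $j_x[t']=J$. Also $j_v[t_0]=J$. Hence

$$t'-t_0\equiv(\kappa(x)-\kappa(v))L\pmod{\chi L}.$$

So $t'-t_0$ is a non-zero multiple of $L$, a contradiction. This proves the claim.

The session $\sigma$ is at level $J$ throughout $[a,t^*-1]$, where $a=t^*-4\ell\chi L$, because $BL/3=4\ell\chi L$. Consider its queue at step $a$. Every member is at least as old as $\sigma$, so it is at level $J$ whenever it is pending in this interval. Put

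$$u_i=a+L+i(\chi+1)L .$$

Since $\chi\ge2$, we have $u_{2\ell}\le t^*$.

We show by induction that the $i$th member from the front is served before $u_i$. That member is free from $u_{i-1}$ onwards. Unless it is served earlier, it has a tick in $[u_{i-1},u_{i-1}+\chi L-1]$. By Claim 2 it is served within $L$ further steps, as required.

The queue has at most $2\ell$ members, so $\sigma$ is served before $t^*$. This contradiction gives $W(\tau)\le BL\le36\ell\chi(\tau+2\chi)$. ∎

## 5 A lower bound for every controller

### 5.1 Key idea

We want to force a chain of waiting along a branch of a claw tree. The natural attack covers a hungry vertex with overlapping meals of its two children until one child is made to wait, and then continues below that child.

There is a difficulty. A waiting child may be released by signals from further down. If the two subtrees meet in $G$, their controllers can use the meeting point to coordinate. Keeping the subtrees entirely apart would need exponentially many vertices, and so would give only a logarithmic bound.

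We overcome this by noting that a vertex cannot see past a child that stays hungry. If it would eat with a long chain behind that child, it would also eat without the chain. The environment can therefore leave the chain out, so that each meal leaves at most one hungry child behind it. Each subtree then has to avoid only the top two levels of the other.

For a node $\alpha$ of a claw tree, let $v_\alpha$ be its last vertex. Let $V^\circ_\alpha$ be the set of last vertices of its proper descendants, and put $V_\alpha=V^\circ_\alpha\cup\{v_\alpha\}$. Nodes are induced paths, so $v_\alpha\notin V_\alpha^\circ$, and the only neighbours of $v_\alpha$ in $V_\alpha^\circ$ are the vertices of its two children.

**Definition 5.1 (Separated tree).** A claw tree is *separated* if the following holds for every ordered pair of siblings $\beta,\gamma$. No vertex of $V_\beta$ equals or is adjacent to $v_\gamma$, or to $v_{\gamma'}$ for a child $\gamma'$ of $\gamma$.

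**Theorem 5.2 (Lower bound).** Suppose $G$ has a separated claw tree of depth $D$ and reach $R$. Then every correct controller has failure locality at least $R-1$. It also satisfies

$$W(\tau)\ge(D-1)\tau-C\qquad\text{for all }\tau\ge C,$$

where $C$ depends on the controller. In particular its stretch is at least $D-1$.

### 5.2 Ready, fed and jammed histories

Fix a correct controller and a separated claw tree. An inner node is *terminal* if at least one of its children is a leaf. Statements about the activities in a history refer to its last step.

A history is *ready at* an inner node $\alpha$ if both of the following hold.

- **(R1)** The vertex $v_\alpha$ is hungry, the vertex of one child of $\alpha$ is eating, and the rest of $V_\alpha$ is thinking.
- **(R2)** Every non-thinking vertex outside $V_\alpha$ has no neighbour in $V_\alpha^\circ$. Moreover, it is eating or has an eating neighbour outside $V_\alpha$.

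An *$\alpha$-extension* continues such a history with idle inputs everywhere outside $V_\alpha^\circ$. By (R2) and safety, nothing changes outside $V_\alpha$ during an $\alpha$-extension. If $v_\alpha$ begins to eat, it keeps eating.

We distinguish two kinds of $\alpha$-extension.

- It is *fed* if $v_\alpha$ is eating, the vertex of at most one child of $\alpha$ is hungry, and the rest of $V_\alpha$ is thinking.
- It is *jammed* if the vertices on a branch from $\alpha$ down to a terminal node are hungry and the rest of $V_\alpha$ is thinking. In addition, under idle inputs, there must be positive probability that no activity ever changes again.

**Lemma 5.3 (Fed or jammed).** Let $H$ be ready at $\alpha$. Either $H$ has a jammed $\alpha$-extension, or some environment almost surely produces a fed $\alpha$-extension of $H$.

*Proof.* We use induction from the terminal nodes upwards. Assume that $H$ has no jammed $\alpha$-extension.

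Suppose first that $\alpha$ is terminal. End the child's meal and then keep all inputs idle. If $v_\alpha$ starved with positive probability, the history just after that meal would be jammed. So $v_\alpha$ almost surely eats, and the history is then fed.

Now suppose that both children of $\alpha$ are inner nodes. Call an $\alpha$-extension *held by* the child $\gamma$ if:

- $v_\alpha$ is hungry and $v_\gamma$ is eating;
- the vertex of at most one child of $\gamma$ is hungry; and
- the rest of $V_\alpha$ is thinking.

The history $H$ itself is held. Let $\beta$ denote the sibling of $\gamma$.

To *retire* $\gamma$ is to end the meal of $v_\gamma$ and then, if a child of $\gamma$ has a hungry vertex, to wait until it eats and end its meal too. That vertex is not adjacent to $v_\alpha$, to $V_\beta$, or to a non-thinking vertex outside $V_\alpha$. So by Lemma 2.3, retirement almost surely finishes, whatever $v_\alpha$ and $V_\beta$ are doing. By separation, no vertex of $V_\beta$ sees it.

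The environment proceeds in *turns*, each starting from a held history.

**Start of a turn.** Let $z$ be the vertex of a child of $\beta$. By separation, (R2) and the fact that nodes are induced paths, $z$ and all its neighbours are thinking. Make $z$ hungry and wait until it eats, using Lemma 2.3. Then make $v_\beta$ hungry.

The resulting history $H_1$ is ready at $\beta$. To check (R2), note that the only additional non-thinking vertices outside $V_\beta$ are $v_\alpha$, $v_\gamma$ and possibly the vertex of a child of $\gamma$. None has a neighbour in $V^\circ_\beta$, and each is the eating vertex $v_\gamma$ or is adjacent to it.

**Case 1: $H_1$ has no jammed $\beta$-extension.** By induction, almost surely produce a fed $\beta$-extension. Then retire $\gamma$. The history is now held by $\beta$, and a new turn starts. Throughout this turn, $v_\alpha$ has had an eating neighbour in $V_\alpha^\circ$.

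**Case 2: $H_1$ has a jammed $\beta$-extension $H_2$.** Suppose $H_2$ is $d$ steps longer than $H_1$. Compare two continuations.

- *Full run:* continue from $H_2$ by retiring $\gamma$ and then staying idle.
- *Short run:* continue from $H_1$ by staying idle for $d$ steps, retiring $\gamma$, and then staying idle.

The environment performs the short run. There $z$ keeps eating, so $v_\beta$ stays hungry. The vertex $v_\beta$ is also hungry throughout the $d$ additional steps of $H_2$, and the meal of $v_\gamma$ ends at the same step in both runs. So $v_\alpha$ has the same view in both runs for as long as it and $v_\beta$ stay hungry.

Let $A$ be the event that, along this view, the coins of $v_\alpha$ after the last step of $H_2$, and at that step, never produce *go*. We claim that $\Pr(A)=0$.

Let $A'$ be the event that the coins of the vertices on the jammed branch never produce *go* in the idle continuation of $H_2$. It has positive probability and is independent of $A$. In the full run, these vertices have the same views as in the idle continuation for as long as they and $v_\alpha$ stay hungry. By induction on time, on $A\cap A'$ neither they nor $v_\alpha$ ever eat.

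Retirement almost surely finishes. So if $\Pr(A)>0$, the full run becomes constant with positive probability. There are only countably many histories, so one of its finite prefixes is a jammed $\alpha$-extension of $H$. This contradicts our assumption and proves the claim.

Thus $v_\alpha$ almost surely eats in the short run. Once it does and retirement has finished, end the meal of $z$. Now $v_\alpha$ is eating, $v_\beta$ is hungry, and the rest of $V_\alpha$ is thinking. The history is fed, and the environment stops.

**There are finitely many turns.** Suppose instead that Case 1 recurs for ever with positive probability. On this event, every meal in $V_\alpha^\circ$ is finite, and $v_\alpha$ always has an eating neighbour in $V_\alpha^\circ$.

Modify the environment after $H$ as follows. End every meal outside $V_\alpha$ at once, and make nobody there hungry. Give $V_\alpha^\circ$ the same inputs as before. These inputs depend only on the activities in $V_\alpha$, since nothing else was changing.

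Run both environments with the same coins. On the event above, the activities in $V_\alpha$ almost surely agree at every step. To see this, suppose they agree up to step $t$. By (R2), all neighbours of $V_\alpha^\circ$ outside $V_\alpha$ are thinking in both runs. So the vertices of $V_\alpha^\circ$ have equal views, and their activities agree at step $t+1$. One of them is then an eating neighbour of $v_\alpha$, so safety keeps $v_\alpha$ hungry in both runs.

Under the modified environment, therefore, $v_\alpha$ starves with positive probability although all meals are finite. This contradicts correctness. ∎

### 5.3 Proof of Theorem 5.2

If $D=1$ there is nothing to prove. Otherwise let $\alpha=(v_0,v_1)$ be the root.

Use Lemma 2.3 to make $v_0$ eat, and then to make the vertex of a child of $\alpha$ eat. Then make $v_1$ hungry. This history is ready at $\alpha$. No $\alpha$-extension is fed, because $v_0$ keeps eating. By Lemma 5.3 there is a jammed extension, ending at some step $C$.

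In this history $v_0$ is eating, $v_1,\dots,v_k$ are hungry, and everyone else is thinking, where $(v_0,\dots,v_k)$ is a terminal node. Hence $k\ge D-1$, and $v_k$ is at distance at least $R-1$ from $v_0$. Under idle inputs, with positive probability, $v_k$ starves while only $v_0$ eats. This proves the bound on failure locality.

Now let $\tau\ge C$. Continue the jammed history by giving $v_0$, and everyone who eats later, a meal of length exactly $\tau$. Make nobody else hungry. Condition on the coins being such that the idle continuation would never change.

The path is induced. So for $i\ge1$, as long as $v_i$ is hungry, the vertices $v_{i+1},\dots,v_k$ have the same views as in the idle continuation and do not receive *go*. Together with safety, this shows that the meals of $v_0,\dots,v_{k-1}$ take place one after another, all before that of $v_k$. Thus $v_k$ waits at least $k\tau-C$ steps. ∎

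## 6 From rings to degree four

### 6.1 Claw-free graphs

Here $\mathrm{depth}(G)=1$. Theorem 4.1 gives a single controller with failure locality at most $2$ and $W(\tau)\le36\chi(\tau+2\chi)$. Lemma 2.4 gives the matching lower bounds. This proves part 1 of Theorem 1.2.

### 6.2 Graphs of degree three

**Proposition 6.1.** Let $G$ have maximum degree at most three, and put $D=\mathrm{depth}(G)$. Then $D\le2\log_2N+2$, and

$$D/2-2\le\mathrm{loc}(G)\le2D,\qquad D/2-2\le\mathrm{str}(G)\le144D .$$

*Proof.* The upper bounds follow from Theorem 4.1, since $\chi\le4$. Put $k=\lfloor(D-1)/2\rfloor$. The remaining claims are trivial if $k=0$, so assume $k\ge1$.

Take a claw tree of depth $D$. The two children of an inner node are its only non-backtracking continuations. So every non-backtracking walk of length at most $D$ that begins with the root edge is a node, and in particular is a path.

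A node $P$ of length at most $k$ is the only path of length at most $k+1$ between its ends. For suppose $P'$ is another, and delete the longest common final segment from both. Going out along $P$ and back along $P'$ gives a closed non-backtracking walk. It begins with the root edge and has length at most $2k+1\le D$, which is impossible.

Hence the nodes of length at most $k$ have distinct last vertices, and their spans equal their lengths. Two of these vertices are adjacent only when their nodes are parent and child. So these nodes form a separated claw tree of depth and reach $k$, and $N\ge2^k$. Now apply Theorem 5.2 and $k\ge D/2-1$. ∎

With Lemma 2.4, this proves part 2 of Theorem 1.2.

### 6.3 Chordal graphs and sparse graphs

**Proposition 6.2.** In a chordal graph every claw tree is separated, and $\mathrm{depth}(G)\le\log_2N$. Hence

$$\mathrm{reach}(G)-1\le\mathrm{loc}(G)\le3\,\mathrm{reach}(G)+1 .$$

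*Proof.* Let $\beta,\gamma$ be the children of $\alpha$. Each of $V_\beta$ and $V_\gamma$ induces a connected subgraph. Suppose they share a vertex or are joined by an edge, and take a shortest path from $v_\beta$ to $v_\gamma$ within their union. It has at least two edges, and its interior avoids $E[v_\alpha]$. With $v_\alpha$ it forms an induced cycle of length at least four, a contradiction.

So the tree is separated. Since $V_\beta$ and $V_\gamma$ are always disjoint, a tree of depth $D$ uses at least $2^D$ vertices. Theorems 4.1 and 5.2 give the bounds. ∎

With Lemma 2.4 and $\mathrm{reach}(G)\le\mathrm{depth}(G)$, this proves part 3. The next proposition and Theorem 4.1 give part 4.

**Proposition 6.3.** If every subgraph of $G$ has average degree at most $4-\varepsilon$, then $\mathrm{reach}(G)\le1+(4/\varepsilon)\ln N$.

*Proof.* Take a claw tree with root $(u,v)$ and reach $R$. Let $X_0$ be the set of vertices at distance at least $R$ from $u$. Obtain $X_{i+1}$ from $X_i$ by adding every vertex with at least two neighbours in $X_i$. By induction from the leaves, the last vertex of every node lies in some $X_i$. In particular $v$ does.

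From each vertex of $X_{i+1}\setminus X_i$, draw arcs to two of its neighbours in $X_i$. No edge is used twice. Let $S_j$ be the set of vertices reachable from $v$ by at most $j$ arcs.

For $j\le R-2$, the set $S_j$ misses $X_0$. So $S_{j+1}$ spans at least $2|S_j|$ edges, while by hypothesis it spans at most $(2-\varepsilon/2)|S_{j+1}|$. Thus $|S_{j+1}|\ge e^{\varepsilon/4}|S_j|$, and $N\ge e^{\varepsilon(R-1)/4}$. ∎

### 6.4 Graphs of degree four

For $n\ge4$, let $G_n$ have vertices $(i,w)$, where $0\le i<n$ is the *layer* and $w\in\{0,1\}^3$. For $i<n-1$, join $(i,w_1w_2w_3)$ to $(i+1,w_2w_30)$ and to $(i+1,w_2w_31)$.

This is a layered de Bruijn graph. It is connected and bipartite, and it has $8n$ vertices and maximum degree four.

**Proposition 6.4.** $G_n$ has a separated claw tree of depth and reach $n-1$. Hence $\mathrm{loc}(G_n)\ge n-2$ and $\mathrm{str}(G_n)\ge n-2$.

*Proof.* Take all paths that begin with $(0,000),(1,000)$ and advance one layer at each step. They are induced, and the two continuations of a path are non-adjacent. They therefore form a claw tree. Its leaves end in the last layer, so its depth and reach are $n-1$.

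Let siblings $\beta,\gamma$ end in layer $i$, and suppose $v_\gamma$ has last bit $b$. Let $Y$ be the set of vertices equal or adjacent to $v_\gamma$ or to the vertex of a child of $\gamma$. The sets $Y$ and $V_\beta$ can meet only in layers $i$, $i+1$ and $i+2$.

In these three layers, the vertices of $Y$ have the bit $b$ in positions $3$, $2$ and $1$ respectively. The vertices of $V_\beta$ have $1-b$ in those positions. So the two sets are disjoint, and the tree is separated. Theorem 5.2 applies. ∎

This also shows that the threshold $4$ in part 4 of Theorem 1.2 is sharp.

### 6.5 Proof of Theorem 1.1

For $\Delta=2$, the graph is claw-free and $\chi\le3$. Apply Section 6.1 and Lemma 2.4.

For $\Delta=3$, Proposition 6.1 gives the upper bound. For the lower bound, put $D=\lfloor\log_2N\rfloor$. Take a complete binary tree with $2^D-1$ vertices, and attach a path to its root to make $N$ vertices. The edge entering the root begins a separated claw tree of depth and reach $D$, so Theorem 5.2 applies.

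For $\Delta\ge4$, the upper bound follows from Theorem 4.1, since $\mathrm{depth}(G)<N$ and $\chi\le\Delta+1$. For the lower bound, take $G_n$ with $n=\lfloor N/8\rfloor$. Attach the remaining vertices as a path hanging from a vertex of the last layer. The degree stays at most four, and the tree of Proposition 6.4 is unaffected. ∎

## 7 Related Work

### 7.1 Comparison with the solution of Choppella, Viswanath and Sanjeev

The architecture studied here is that of [6]. Their controller maintains an acyclic priority graph, in the manner of Chandy and Misra [5]. They prove safety and starvation freedom and leave complexity aside.

By the argument in Section 1, the failure locality of their controller equals the diameter of $G$. Theorem 1.1 shows that this linear worst case cannot be avoided once degree four is allowed, and can be avoided below that degree.

Their controller has two advantages over ours. It stores only one priority bit per neighbour, and it serves neighbours in order of arrival. Ours uses unbounded counters and needs a colouring and a guide. We do not claim that a good guide can be computed efficiently.

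### 7.2 Solutions with communication

Lynch [14] used colourings to bound waiting times independently of $N$. Awerbuch and Saks [3] and Choy and Singh [7] obtained bounds polynomial in the degree. Choy and Singh introduced failure locality, and the optimal value in asynchronous message passing is two [8, 16]. The bound $\mathrm{loc}(G)\ge2$ in Lemma 2.4 is the counterpart of their lower bound in our model.

These algorithms let a waiting process communicate. We know of no earlier lower bound on failure locality that grows with $N$ for all controllers without this ability. Burns et al. [4] proved related limits in another setting, bounding the size of the shared variable needed for lockout-free mutual exclusion.

### 7.3 Supervisory control and borrowed ideas

Decentralised supervisory control asks whether a specification can be enforced from partial observations [15]. Gimbert et al. [10] study the synthesis of deadlock-free local controllers for processes that share locks. In our setting a correct controller always exists, and the question is how good it can be.

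Several ingredients of Section 4 are familiar.

- Waiting for a process that is already waiting is the doorway idea [7, 12].
- Signalling through the plant goes back to Witsenhausen [17], and timing channels are studied in [2].
- Growing estimates are a standard way to handle an unknown time bound [1].
- Lemma 3.3 follows the pattern of Littlestone's duality between mistake trees and learning strategies [13].

## 8 Conclusion and Future Work

Feedback from the activities of neighbours is always enough for correctness. Whether it can also contain a disturbance depends on the conflict graph. On claw-free graphs it matches the failure locality of message passing, and comes within a constant factor of the stretch of a central controller. At degree three it can lose a logarithmic factor, and at degree four a linear one.

Some questions remain. Our upper bound is stated through all claw trees and our lower bound through separated ones, so the optimum is not determined for every graph. The square grid is a natural open case. The upper bound on stretch has an extra factor $\chi$, which matters when the chromatic number is unbounded. Finally, we have not settled whether finite-state controllers attain the same upper bounds, or whether secret coins shared between controllers can beat the lower bounds.
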